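# An $O(\sqrt{\log n}+\log\min\{m,n\})$-Approximation for Diagonally Dominant Quadratic Minimization over the $m$-th Roots of Unity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a diagonally dominant Hermitian form in $n$ variables, each restricted to the $m$-th roots of unity. This is least-squares synchronization of quantized phases, and for $m=2$ it contains Min-UnCut. The standard complex SDP relaxation has gap $\Omega(n)$ for every $m$. We give a randomized polynomial-time algorithm with approximation ratio $O(\sqrt{\log n}+\log\min\{m,n\})$. We also show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the ratio $c\log\min\{m,n\}$ is unattainable for some absolute constant $c>0$. Under that assumption the algorithm is optimal up to a constant factor whenever $m\ge\exp(\sqrt{\ln n})$. For all smaller $m$ it attains the ratio $O(\sqrt{\log n})$ known for $m=2$. The main tool is a theorem that replaces a correlation matrix by another one whose distances obey two different upper bounds simultaneously.

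**Keywords:** Hermitian quadratic minimization, roots of unity, approximation ratio, complex SDP relaxation, Min-UnCut.

**MSC subject classification:** 90C20, 90C22, 68W25.

## 1 Introduction

Goemans and Williamson [8] showed that randomized rounding of a semidefinite program (SDP) gives a strong guarantee for max-cut, and later treated max-3-cut with complex variables [9]. Zhang and Huang [23] placed both results in one model: maximize a Hermitian form over the $m$-th roots of unity. Their algorithm draws a complex normal vector and rounds each coordinate according to the angular sector containing it. For positive semidefinite objectives and $m\to\infty$ the ratio is $\pi/4$; see also So, Zhang and Ye [22]. This ratio is now known to be optimal unless $\mathrm P=\mathrm{NP}$ [5], and the max-3-cut ratio is optimal under the Unique Games Conjecture [11].

In estimation one wants to minimize a residual, and a maximization ratio says little when the residual is small. Some structure is then necessary. Indeed, the proof of Proposition 3.3 in [23] shows that it is NP-hard to decide whether a general positive semidefinite form vanishes at a unit-modulus vector. We consider the forms that arise in angular synchronization [20]:

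$$
\begin{array}{lll}
\text{(P)}&\min& f(z)=\displaystyle\sum_{e=(k,l,r)\in E}w_e\,|z_k-rz_l|^2\\
&\text{s.t.}& z_k\in\{1,\omega,\dots,\omega^{m-1}\},\quad k=1,\dots,n.
\end{array}
$$

Here $m,n\ge2$, $\omega=\exp(2\pi\boldsymbol i/m)$, $w_e>0$, and each *constraint* $e=(k,l,r)$ has $k\ne l$ and $|r|=1$. This covers every Hermitian $Q$ with $Q_{kk}\ge\sum_{l\ne k}|Q_{kl}|$. Taking $w_e=|Q_{kl}|$ and $r=-Q_{kl}/|Q_{kl}|$ for the nonzero entries with $k<l$ writes $z^{\rm H}Qz$ as $f(z)$ plus a nonnegative constant.

For $m=2$, Agarwal, Charikar, Makarychev and Makarychev [1] obtained the ratio $O(\sqrt{\log n})$ from the structure theorem of Arora, Rao and Vazirani [2]. A recent preprint [17] shows that every constant ratio is NP-hard in this case. For general $m$, the best ratio we could extract from the literature is $O(m^2\sqrt{\log n\log m})$, which comes from treating (P) as a unique game and applying [7]. Cheeger inequalities [4, 13] give guarantees that lose a square root or depend on a spectral gap. Valid inequalities that strengthen the complex SDP are studied in [21].

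We prove that (P) can be approximated within
$$O\big(\sqrt{\log n}+\log\min\{m,n\}\big),$$
and that the second term is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under this assumption, the best polynomial-time ratio is therefore $\Theta(\log\min\{m,n\})$ for $m\ge\exp(\sqrt{\ln n})$. For smaller $m$ our ratio is $O(\sqrt{\log n})$. We do not prove optimality in that range, but we show that for even $m$ an improvement in order would also improve the ratio for Min-UnCut.

We keep the sector rounding of [23] and change the covariance matrix to which it is applied. If the two vectors of a constraint are at squared distance $t$, rounding costs $O(\sqrt t/m+t\log m)$. To control the first term, $\sqrt t$ must be linear in the relaxed cost of the constraint. To control the second, $t$ must not exceed a constant multiple of that cost. Theorem 2.3 provides one matrix that meets both requirements. This is why $\sqrt{\log n}$ and $\log m$ add in the final ratio.

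The proof of that theorem draws on Ball's notion of Markov type [3] and on the duality between spectral gaps and Euclidean embeddings, as in [15]. It uses the forward and backward martingales of Lyons and Zheng [14], which Naor, Peres, Schramm and Sheffield [16] applied to $\ell_q$. Our additional step is to divide the increments of one walk into two classes and estimate them in different norms. The theorem of [2] is not used, so the case $m=2$ also gives a short proof of the Min-UnCut bound of [1].

Section 2 contains the results on correlation matrices and normal vectors, and Section 3 applies them. Subsection 3.1 gives the algorithm, Subsection 3.2 gives the lower bounds, and Subsection 3.3 treats powers higher than two.

**Notation.** We write $z^{\rm H}$ for the conjugate transpose, $\langle x,y\rangle=y^{\rm H}x$, and $\|x\|$ for the Euclidean norm. A *correlation matrix* is a Hermitian $Z\succeq0$ with unit diagonal. By $\mathcal N_c(0,W)$ we mean the circularly symmetric complex normal law with $\mathsf E\,\xi\xi^{\rm H}=W$. The optimal value of (P) is $v(P)$. A randomized algorithm has ratio $\alpha$ if its expected objective value is at most $\alpha$ times the optimum. Finally,
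$$\delta:=|1-\omega|=2\sin(\pi/m)\in[4/m,\ 2\pi/m].$$

## 2 Complex Correlation Matrices and Normal Distributions

Let $Z$ be an $n\times n$ correlation matrix, and choose unit vectors $v_1,\dots,v_n$ with $Z_{kl}=\langle v_k,v_l\rangle$. Define the seminorm
$$|x|_*:=\max_j|\langle x,v_j\rangle|.$$
We measure a constraint $e=(k,l,r)$ in two ways:
$$
\begin{aligned}
s_e(Z)&:=2-2\,\mathrm{Re}\,(\bar rZ_{kl})=\|v_k-rv_l\|^2,\\
d_e(Z)&:=\max_j|Z_{kj}-rZ_{lj}|=|v_k-rv_l|_* .
\end{aligned}
$$
The first is affine in $Z$ and the second is convex. If $Z=zz^{\rm H}$, they equal $|z_k-rz_l|^2$ and $|z_k-rz_l|$ respectively. Let $a_e\in\mathbf C^n$ be the vector with $a_e^{\rm H}z=z_k-rz_l$.

We need a standard martingale inequality; see [18].

**Lemma 2.1** *Let $q\ge2$, and let $X_0,\dots,X_T$ be square-integrable martingale differences in $\mathbf C^n$. Then*
$$\mathsf E\Big\|\sum_tX_t\Big\|_q^2\le(q-1)\sum_t\mathsf E\|X_t\|_q^2 .$$

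**Proof.** The second derivative of $\sum_j|x_j|^q$ in direction $h$ is at most $q(q-1)\sum_j|x_j|^{q-2}|h_j|^2$. By Hölder's inequality this is at most $q(q-1)\|x\|_q^{q-2}\|h\|_q^2$. Since $y\mapsto y^{2/q}$ is concave, the $C^1$ function $\phi(x)=\|x\|_q^2$ has second derivative at most $2(q-1)\|h\|_q^2$ away from the origin. Hence
$$\phi(x+h)\le\phi(x)+\phi'(x)h+(q-1)\|h\|_q^2.$$
Apply this to successive partial sums. The linear terms have mean zero. □

The next lemma is the central estimate.

**Lemma 2.2** *Let a finite set of constraints be partitioned as $E=E_1\cup E_2$. Suppose that numbers $c_e\ge0$ and a probability vector $\mu\in\Re^n$ satisfy*
$$H:=\sum_{e\in E}c_e\,a_ea_e^{\rm H}\ \succeq\ D:=\mathrm{Diag}(\mu).$$
*Then every correlation matrix $Z$ satisfies*
$$1\le4\sum_{e\in E_1}c_e\,s_e(Z)+700\ln n\sum_{e\in E_2}c_e\,d_e(Z)^2 .$$

**Proof.** Consider the multigraph formed by the constraints with $c_e>0$. Discard the connected components on which $\mu$ vanishes, and restrict the matrices to the remaining indices. The inequality $H\succeq D$ is preserved. Put $\nu_k=\mu_k+\sum_{e\ni k}c_e>0$.

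*A random walk.* The states are pairs $(k,u)$ with $|u|=1$. Start with $k_0$ distributed according to $\mu$ and an independent uniform $u_0$. At a state with index $k$, stop with probability $\mu_k/\nu_k$, and cross each incident constraint $e$ with probability $c_e/\nu_k$. Crossing $e=(k,l,r)$ sends $(k,u)$ to $(l,ur)$; in the other direction it sends $(l,u)$ to $(k,u\bar r)$.

Every component contains an index at which the walk can stop. Thus the transition matrix of the indices has spectral radius less than one, and the number $T$ of crossings has finite mean. The index path $k_0,e_0,k_1,\dots,e_{T-1},k_T$ has probability
$$\mu_{k_0}\,\mu_{k_T}\prod_{t<T}c_{e_t}\Big/\prod_{t\le T}\nu_{k_t}. \tag{1}$$
This expression is unchanged when the path is reversed. Also, $u_T$ is uniform given the index path. Therefore the whole walk has the same law as its reversal.

The expected numbers of visits $g_k$ are the unique solution of
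$$g_k=\mu_k+\sum_{e\ni k}g_{l(e)}\,c_e/\nu_{l(e)},$$
where $l(e)$ is the other end of $e$. This solution is $g=\nu$. Consequently the expected number of crossings of $e$, counting both directions, is $2c_e$.

*The endpoints are far apart.* Set $Y_t=u_tv_{k_t}$ and $\Delta=Y_T-Y_0$. Write $D+H=\mathrm{Diag}(\nu)-A$, so that $e=(k,l,r)$ contributes $c_er$ to $A_{kl}$ and $c_e\bar r$ to $A_{lk}$. Summing (1) by the Neumann series gives
$$\mathsf E\big[u_T\bar u_0;\ k_0=k,\ k_T=l\big]=\big(D(D+H)^{-1}D\big)_{kl}.$$
Since $D+H\succeq2D$, the matrix $D^{1/2}(D+H)^{-1/2}$ has squared operator norm at most $1/2$. Thus $D(D+H)^{-1}D\preceq D/2$, and
$$\mathsf E\langle Y_T,Y_0\rangle=\mathrm{tr}\big(D(D+H)^{-1}DZ\big)\le\tfrac12\mathrm{tr}(DZ)=\tfrac12 .$$
It follows that
$$\mathsf E\|\Delta\|^2\ge1. \tag{2}$$

*Two sums of increments.* Fix $i\in\{1,2\}$. For $0\le t\le T$, let $\theta_t=Y_{t+1}-Y_t$ if the walk crosses a constraint of $E_i$ at time $t$, and let $\theta_t=0$ otherwise. In particular $\theta_T=0$. Put $S_i=\sum_t\theta_t$, so that $\Delta=S_1+S_2$.

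The conditional mean of $\theta_t$ given the past is a function $b(k_t,u_t)$ of the current state. Hence
$$M_i=S_i-\sum_{t=0}^Tb(k_t,u_t)$$
is the terminal value of a martingale. The same functional evaluated on the reversed walk is
$$M_i'=-S_i-\sum_{t=0}^Tb(k_t,u_t).$$
So $S_i=(M_i-M_i')/2$, where $M_i$ and $M_i'$ have the same law. By convexity, the second moment of any seminorm of $S_i$ is at most that of $M_i$. Below we apply martingale inequalities up to a fixed time and pass to $M_i$ by Fatou's lemma.

For $i=1$, orthogonality of martingale differences gives
$$\mathsf E\|S_1\|^2\le\mathsf E\sum_t\|\theta_t\|^2\le2\sum_{e\in E_1}c_e\,s_e(Z). \tag{3}$$

For $i=2$, take $q=1+2\ln n\ge2$ and set $|x|_q=\big(\sum_j|\langle x,v_j\rangle|^q\big)^{1/q}$. Then
$$|x|_*^2\le|x|_q^2\le n^{2/q}|x|_*^2\le2.72\,|x|_*^2.$$
By Jensen's inequality, subtracting the conditional mean increases the second moment of $|\theta_t|_q$ by a factor of at most $4$. Lemma 2.1 now gives
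$$\mathsf E|S_2|_*^2\le(2\ln n)\cdot4\cdot2.72\cdot2\sum_{e\in E_2}c_e\,d_e(Z)^2. \tag{4}$$

*Conclusion.* Both $Y_0$ and $Y_T$ are unit multiples of vectors $v_j$, so $|\langle S_2,\Delta\rangle|\le2|S_2|_*$. Therefore
$$\|\Delta\|^2=\mathrm{Re}\langle S_1,\Delta\rangle+\mathrm{Re}\langle S_2,\Delta\rangle\le\tfrac12\|S_1\|^2+\tfrac12\|\Delta\|^2+2|S_2|_* .$$
Using $4y\le\frac12+8y^2$, we obtain
$$\|\Delta\|^2\le\|S_1\|^2+\tfrac12+8|S_2|_*^2.$$
By (2), $1\le2\,\mathsf E\|S_1\|^2+16\,\mathsf E|S_2|_*^2$. Substitute (3) and (4), and note that $256\cdot2.72<700$. □

Duality turns this estimate into the following statement.

**Theorem 2.3** *For every $n\times n$ correlation matrix $Z$ and every finite set $E$ of constraints, there is a correlation matrix $W$ such that*
$$s_e(W)\le\min\big\{4\,s_e(Z),\ 700\ln n\cdot d_e(Z)^2\big\}\quad\text{for all }e\in E. \tag{5}$$

**Proof.** Let $b_e$ be the right side of (5), and fix $\eta>0$. We claim that some $W\succeq0$ has $W_{kk}>1$ for all $k$ and $a_e^{\rm H}Wa_e<b_e+\eta$ for all $e$.

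Otherwise, the convex cone $\{(\mathrm{diag}\,W,(a_e^{\rm H}Wa_e)_e):W\succeq0\}$ can be separated from the open convex set $\{(x,y):x_k>1,\ y_e<b_e+\eta\}$. This yields nonnegative $\mu$ and $c$, not both zero, with
$$\sum_ec_e\,a_ea_e^{\rm H}\succeq\mathrm{Diag}(\mu),\qquad\sum_ec_e(b_e+\eta)\le\sum_k\mu_k .$$
The second inequality forces $\mu\ne0$, and the first then forces $c\neq0$. Normalize so that $\sum_k\mu_k=1$; then $\sum_ec_eb_e<1$. On the other hand, Lemma 2.2 with $E_1=\{e:b_e=4s_e(Z)\}$ gives $\sum_ec_eb_e\ge1$. This contradiction proves the claim.

Represent $W$ as a Gram matrix and project its vectors onto the unit ball. They become unit vectors. The projection is nonexpansive and commutes with multiplication by unit scalars, so the new Gram matrix satisfies $s_e\le b_e+\eta$ for all $e$. Let $\eta\to0$ and use compactness of the set of correlation matrices. □

The factor $\ln n$ in (5) has the right order. Index $Z$ by $x\in\{\pm1\}^h$, with $Z_{xy}=x^{\rm T}y/h$. Take the constraints $(x,-x,-1)$, together with $(x,y,1)$ for neighbors $x,y$. The first kind forces the vectors of $W$ to be an odd function of $x$. By the Poincaré inequality on the cube, $s_e(W)$ then averages at least $4/h$ over the second kind, whereas $d_e(Z)^2=4/h^2$.

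We turn to rounding. As in [23], let $\sigma(x)=\omega^j$ when $\mathrm{Arg}\,x\in[2\pi j/m,2\pi(j+1)/m)$. For $\xi\sim\mathcal N_c(0,W)$, with $W$ a correlation matrix, consider the event
$$\mathcal G=\{|\xi_k|^2\ge1/(2n)\text{ for all }k\}.$$
Each $|\xi_k|^2$ is exponential with mean one, so $\mathrm{Prob}\,\mathcal G\ge1/2$. Put $\kappa=\min\{m^2,2n\}$.

**Lemma 2.4** *Let $e=(k,l,r)$ with $r^m=1$, and let $t=s_e(W)$. Then*
$$\mathsf E\big[\,|\sigma(\xi_k)-r\sigma(\xi_l)|^2;\ \mathcal G\,\big]\le\pi^2\Big((2+\ln\kappa)\,t+\frac{8\sqrt t}{m}\Big).$$

**Proof.** Put $X=\xi_k$ and $Y=r\xi_l$, so that $\sigma(Y)=r\sigma(\xi_l)$. Let $\Theta\in[0,\pi]$ be the angle between $X$ and $Y$. Considering acute and obtuse angles separately gives $\Theta\le\pi|X-Y|/|X|$.

Write $Y=\lambda X+\sqrt{1-|\lambda|^2}\,G$, where $G$ is standard complex normal and independent of $X$. Since $|1-\lambda|^2+1-|\lambda|^2=t$, the Cauchy–Schwarz inequality gives
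$$\Theta^2\le\pi^2t\,\big(1+|G|^2/|X|^2\big). \tag{6}$$
The variable $|X|^2/(|X|^2+|G|^2)$ is uniform on $[0,1]$. Hence
$$\mathrm{Prob}\{\Theta>x\}\le\pi^2t/x^2,\qquad\mathsf E\,\Theta\le2\pi\sqrt t. \tag{7}$$

Splitting the integral $\int_0^\pi2x\,\mathrm{Prob}\{\Theta>x\}\,dx$ at $\pi/m$, we obtain
$$\mathsf E\,\Theta^2\le\frac{2\pi}m\,\mathsf E\,\Theta+\pi^2t\ln m^2. \tag{8}$$
From (6) we also have
$$\mathsf E[\Theta^2;\mathcal G]\le\pi^2t\Big(1+\int_{1/(2n)}^\infty\frac{\exp(-x)}x\,dx\Big)\le\pi^2t\,(2+\ln2n). \tag{9}$$

Now multiply $\xi$ by an independent uniform phase. This changes neither its law, nor $\Theta$, nor $\mathcal G$. Given the original $\xi$, the number $J$ of sector boundaries between the rotated $X$ and $Y$ has mean $y=m\Theta/(2\pi)$, and equals $\lfloor y\rfloor$ or $\lceil y\rceil$. Its second moment is thus at most $y^2+y$. The rounded values differ by at most $2\pi J/m$, so their mean squared difference is at most $\Theta^2+2\pi\Theta/m$. Combine this with (7), and with (8) if $\kappa=m^2$ or (9) otherwise. □

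## 3 Quadratic Minimization and Complex SDP Relaxations

### 3.1 Approximating the Discrete Problem

We first reduce to the case in which every $r$ is an $m$-th root of unity. Let $r'$ be a root nearest to $r$. For every root $u$ we have $|r-r'|\le|u-r|$, and hence $|u-r'|\le2|u-r|$. Let $f'$ be the objective with each $r$ replaced by $r'$, and let $f_0=\sum_ew_e|r-r'|^2$. On feasible points,
$$f'\le4f,\qquad f_0\le f,\qquad f\le2f'+2f_0 .$$
A ratio $\alpha$ for $f'$ therefore gives the ratio $8\alpha+2$ for $f$.

Assume now that $r^m=1$ for all constraints. The standard relaxation minimizes $\sum_ew_es_e(Z)$ over correlation matrices, and it is too weak. Take a unit-weight cycle of length $n$ with $r=\omega$ on one edge and $r=1$ on the others. Then $v(P)\ge\delta^2\ge16/m^2$. Spreading the angle $2\pi/m$ evenly around the cycle gives a relaxed value of at most $4\pi^2/(m^2n)$.

For feasible $z$, the residual $|z_k-rz_l|$ is either zero or at least $\delta$. Thus $\delta\,d_e(zz^{\rm H})\le s_e(zz^{\rm H})$. For $m=2$ and real $Z$, the inequalities $\delta d_e\le s_e$ are triangle inequalities of the max-cut relaxation. Put
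$$h_e(Z):=\max\{s_e(Z),\ \delta\,d_e(Z)\}$$
and consider
$$
\begin{array}{lll}
\text{(R)}&\min&\displaystyle\sum_{e\in E}w_e\,h_e(Z)\\
&\text{s.t.}&Z_{kk}=1,\ k=1,\dots,n,\qquad Z\succeq0 .
\end{array}
$$
This is an SDP whose dimensions do not depend on $m$, and $v(R)\le v(P)$. The algorithm has three steps.

1. Compute an optimal solution $Z$ of (R).
2. Solve a second SDP to find a correlation matrix $W$ satisfying (5).
3. Draw $\xi\sim\mathcal N_c(0,W)$ until $\mathcal G$ occurs, and return $z_k=\sigma(\xi_k)$.

As usual, we describe the SDP solutions and the sampling as exact. The case $v(P)=0$ can be recognized and solved by propagation along a spanning forest. Otherwise $v(P)\ge\delta^2\min_ew_e$, so polynomially many bits of accuracy suffice, even when $m$ is given in binary.

**Theorem 3.1** *If $r^m=1$ for all constraints, the output satisfies*
$$\mathsf E|z_k-rz_l|^2\le\alpha\,h_e(Z)\quad\text{for every }e=(k,l,r)\in E,$$
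*where*
$$\alpha=2\pi^2\Big(8+4\ln\min\{m^2,2n\}+53\sqrt{\ln n}\Big).$$
*Consequently, for all $m\ge2$ and arbitrary unit coefficients $r$, problem* (P) *has a randomized polynomial-time algorithm with ratio $O(\sqrt{\log n}+\log\min\{m,n\})$.*

**Proof.** Step 2 is feasible by Theorem 2.3. For $t=s_e(W)$, inequality (5) and $\delta\ge4/m$ give
$$t\le4\,h_e(Z),\qquad\sqrt t\le\frac m4\sqrt{700\ln n}\ h_e(Z). \tag{10}$$
Use the first bound in the first term of Lemma 2.4 and the second bound in the second term. Note that $2\sqrt{700}<53$. Dividing by $\mathrm{Prob}\,\mathcal G\ge1/2$ proves the stated inequality.

Summing over $e$ gives $\mathsf Ef(z)\le\alpha\,v(R)\le\alpha\,v(P)$. The reduction above handles general coefficients. □

The simultaneous bound (5) is informative even for $m=2$. Suppose that $Z$ is real and satisfies the triangle inequalities, and round $W$ without conditioning on $\mathcal G$. By (7), each constraint with $r=\pm1$ is violated with probability
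$$O\Big(\min\big\{\sqrt{s_e(Z)},\ \sqrt{\log n}\ s_e(Z)\big\}\Big).$$
Up to constants, one distribution of cuts thus meets the guarantees of both [8] and [1] on every edge.

### 3.2 Hardness of the Discrete Problem

We encode each linear equation modulo 2 by a square grid, so that a violated equation forces the phase to wind around the boundary. Such winding has logarithmic cost. This is the vortex energy estimate of Jerrard [12] and Sandier [19], of which we prove an elementary discrete version. For an earlier use of topological gadgets in hardness of approximation, see [6].

Let $U$ map the grid $\{0,\dots,L\}^2$ to the unit circle, and define
$$\mathcal E(U)=\sum_{\text{grid edges }xy}|U(x)-U(y)|^2+L\sum_{\text{boundary edges }xy}|U(x)-U(y)|^2 .$$
Choose *increments* $\vartheta(x,y)=-\vartheta(y,x)\in[-\pi,\pi]$ with $U(y)=U(x)\exp(\boldsymbol i\vartheta(x,y))$. The *winding number* of a closed path is the sum of its increments divided by $2\pi$. It is an integer.

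**Lemma 3.2** *Suppose that the boundary has nonzero winding number for some choice of increments. Then some edge has $|U(x)-U(y)|^2\ge2$, and*
$$\mathcal E(U)\ge(\log_2L-3)/6 .$$

**Proof.** Call the winding number of a counterclockwise unit square its *charge*. Let $F$ be the set of centers of the squares with nonzero charge. The charges sum to the winding number of the boundary, so $F\neq\emptyset$.

A charged square has an edge with $|\vartheta|\ge\pi/2$, and on that edge $|U(x)-U(y)|^2\ge2$. Each edge borders at most two squares. Hence $|F|\le\mathcal E(U)$.

Extend $U$ and $\vartheta$ to $\{-L,\dots,2L\}^2$ by composing with the nearest-point projection onto the original grid, giving collapsed edges increment zero. This creates no charges. Each boundary edge is copied $L$ times, so the unweighted sum of squared differences on the larger grid equals $\mathcal E(U)$.

Measure distances in the maximum norm. Put $F_0=F$, and let $F_{j+1}$ be a maximal subset of $F_j$ with mutual distances at least $2^{j+1}$. Every point of $F$ is then within $2\cdot2^j$ of $F_j$. Call $j\ge0$ *good* if $8\cdot2^j\le L$ and $F_j=F_{j+4}$. The sequence $F_j$ shrinks at most $|F|$ times, so at least $\log_2L-3-4|F|$ indices are good.

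Fix a good $j$. The points of $F_j$ are at least $16\cdot2^j$ apart, so $F$ splits into groups, each within $2\cdot2^j$ of one point of $F_j$. Some group, say the one around $x_0\in F_j$, has nonzero total charge.

For each half-integer $\rho\in(4\cdot2^j,8\cdot2^j)$, the contour at distance $\rho$ from $x_0$ is a cycle of $8\rho$ edges in the larger grid. It encloses this group and no other charge. Along it $\sum|\vartheta|\ge2\pi$, so $\sum|U(x)-U(y)|\ge4$. By the Cauchy–Schwarz inequality,
$$\sum|U(x)-U(y)|^2\ge2/\rho .$$
These $4\cdot2^j$ contours are disjoint, and together they contribute at least $1$.

Every point of these contours has distance to $F$ strictly between $2\cdot2^j$ and $8\cdot2^j$. An edge is therefore counted for at most two values of $j$. We conclude that
$$2\,\mathcal E(U)\ge\log_2L-3-4\,\mathcal E(U),$$
which is the claim. □

Harsha, Khot, Lee and Thiruvenkatachari [10] proved the following by a randomized reduction. Fix $\gamma>0$, and consider systems of three-variable linear equations modulo 2 in $N$ variables, of which a fraction $1-(\log N)^{-\gamma}$ can be satisfied. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm satisfies a fraction $\frac12+(\log N)^{-\gamma}$ on all such systems.

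Sampling $N^2$ equations changes the value of every assignment by $O(N^{-1/2})$ with high probability, by Hoeffding's inequality and a union bound. So the following task is also hard for randomized algorithms, under the same assumption.

> (LIN$_\gamma$) Given $K=N^2$ equations, of which all but a fraction $2(\log N)^{-\gamma}$ can be satisfied, satisfy at least $3K/4$ of them with probability at least $1/2$.

In what follows, $m(n)\ge2$ is any integer function computable in time polynomial in $n$.

**Theorem 3.3** *There is an absolute constant $c>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm for* (P) *with $m=m(n)$ has ratio $c\ln\min\{m,n\}$ for all large $n$. This holds even when every coefficient $r$ is $\pm1$.*

**Proof.** Suppose that such an algorithm exists, and take an instance of (LIN$_1$) with $N$ large. Set
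$$n=N^5,\qquad m=m(n),\qquad L=2\lfloor\min\{m,N\}/2\rfloor .$$
Any ratio is at least one, so $\min\{m,n\}\ge\exp(1/c)$. For small $c$ we therefore have $L\ge4$ and
$$\log_2L-3\ge\tfrac1{10}\ln\min\{m,n\}. \tag{11}$$

*The instance.* Introduce a common variable $z_0$. For each Boolean variable $x_a$, introduce a loop of variables $y_{a,0},\dots,y_{a,L}$, where $y_{a,0}$ and $y_{a,L}$ both stand for $z_0$.

For each equation $x_{a_1}+x_{a_2}+x_{a_3}=\beta$, take a grid $\{0,\dots,L\}^2$ with new variables at its interior points. Going counterclockwise, label the first three sides by the loops of $a_1,a_2,a_3$. (If the equation has fewer variables, label the unused sides by $z_0$ and omit the terms that vanish identically.) Label the fourth side by
$$u_0,u_1,\dots,u_{L/2},\ (-1)^\beta u_1,\dots,(-1)^\beta u_{L/2}.$$
Here $u_0$ stands for $z_0$, $u_{L/2}$ stands for $(-1)^\beta z_0$, and the other $u_t$ are new variables.

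Let $f$ be the sum of $\mathcal E$ over all $K$ grids. Each term is a weighted $|z_k\pm z_l|^2$. There are fewer than $n$ variables, and we add unused ones to reach $n$.

*The optimum is $O(K)$.* Take an assignment $x\in\{0,1\}^N$ violating at most $2K/\log N$ equations. Set $z_0=1$ and $y_{a,t}=\exp(2\pi\boldsymbol ix_at/L)$. For each equation, define the integer
$$g=\begin{cases}-(x_{a_1}+x_{a_2}+x_{a_3})&\text{if the equation is satisfied,}\\ 1-(x_{a_1}+x_{a_2}+x_{a_3})&\text{otherwise.}\end{cases}$$
Then $g\equiv\beta\pmod 2$, so we may set $u_t=\exp(2\pi\boldsymbol igt/L)$. The boundary phase now changes at rate $O(1/L)$, and the boundary term of $\mathcal E$ is $O(1)$.

If the equation is satisfied, the boundary has winding number zero. Its phase then lifts to a real $O(1/L)$-Lipschitz function, which extends to the square with the same Lipschitz constant. This gives $\mathcal E=O(1)$.

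If the equation is violated, extend the boundary values constantly along rays from the center, with any value at the center. An edge at distance $\rho$ from the center has difference $O(1/(1+\rho))$. This gives $\mathcal E=O(\log L)$.

Finally, move each variable to a nearest $m$-th root of unity. Each difference changes by at most $2\pi/m\le2\pi/L$, and each grid has total weight $O(L^2)$. Both estimates therefore survive. Since $L\le N$, we obtain $v(P)\le CK$ for an absolute constant $C$.

*Decoding.* Given a feasible $z$, choose increments along each loop, and let $x_a$ be the parity of the winding number of loop $a$. Use these increments in every grid containing the loop.

On each fourth side, use the same increments on both halves. The increments on one half sum to $\beta\pi$ modulo $2\pi$, so this side has winding number congruent to $\beta$ modulo 2. If $x$ violates the equation, the boundary of its grid thus has odd winding number. By Lemma 3.2, $x$ violates at most
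$$\frac{6f(z)}{\log_2L-3}$$
equations.

For the output of the assumed algorithm, (11) bounds the mean of this number by $60cCK$. This is at most $K/8$ for small $c$. By Markov's inequality, we have solved (LIN$_1$). □

Theorems 3.1 and 3.3 match up to a constant factor when $m\ge\exp(\sqrt{\ln n})$. For smaller even $m$, the following reduction accounts for the other term. Recall that Min-UnCut asks for a bipartition of a graph that leaves as few edges uncut as possible.

**Proposition 3.4** *Let $m$ be even. An algorithm with ratio $\alpha$ for* (P) *on $n$ variables yields the ratio $\pi\alpha/2$ for Min-UnCut on graphs with $n_0$ vertices, whenever $mn_0^2\le n$.*

**Proof.** Introduce a variable $z_a$ for each vertex. For each edge $ab$, take a path $y_0,\dots,y_{m/2}$ with new interior variables, where $y_0$ stands for $z_a$ and $y_{m/2}$ for $-z_b$. Charge $\sum_t|y_t-y_{t+1}|^2$ for this path.

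A bipartition gives values $z_a=\pm1$. A cut edge then costs zero, and an uncut edge can be filled in at cost $m\delta^2/2\le\pi\delta$.

Conversely, in any feasible solution the path costs at least $\delta\sum_t|y_t-y_{t+1}|\ge\delta|z_a+z_b|$. A random line through the origin fails to separate $z_a$ from $z_b$ with probability at most $|z_a+z_b|/2$. It therefore leaves at most $f(z)/(2\delta)$ edges uncut in expectation. □

In particular, a ratio $o(\sqrt{\log n})$ for even $m(n)\le\exp(\sqrt{\ln n})$ would improve the bound of [1].

### 3.3 Higher Powers of the Residual

Fix $p>2$, and let (P$_p$) be problem (P) with the objective
$$f_p(z)=\sum_ew_e|z_k-rz_l|^p .$$
The algorithm of Subsection 3.1 applies without change. Here it is optimal already for suitable polylogarithmic $m$.

**Theorem 3.5** *For fixed $p>2$, the algorithm has ratio $O(\sqrt{\log n}+m^{p-2})$ for* (P$_p$)*. Moreover, there is $c_p>0$ such that, if $m(n)\le(\log n)^B$ for a constant $B$, no randomized polynomial-time algorithm has ratio $c_pm^{p-2}$ for all large $n$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

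**Proof.** All constants may depend on $p$. As before, we may assume $r^m=1$ at the cost of a constant factor.

In the proof of Lemma 2.4, the $p$-th moment of $J$ is at most $y+(2y)^p$. Since $p>2$, the tail bound (7) gives $\mathsf E\,\Theta^p=O(t)$. Thus a constraint has expected cost $O(m^{1-p}\sqrt t+t)$. By (10),
$$\mathsf Ef_p(z)=O\big(m^{2-p}\sqrt{\log n}+1\big)\,v(R).$$
Every nonzero residual is at least $\delta$, so $v(R)\le v(P)\le\delta^{2-p}\,v(P_p)$. This proves the upper bound.

For the lower bound, apply the construction of Theorem 3.3 to (LIN$_\gamma$) with $\gamma=B(p-2)+1$, and replace squares by $p$-th powers. For large $N$ we have $L=2\lfloor m/2\rfloor$, and taking $c_p$ small forces $L\ge4$.

In the solution constructed there, a satisfied equation costs $O(L^{2-p})$. A violated one costs $O\big(\sum_{\rho\ge1}\rho^{1-p}\big)=O(1)$. The fraction of violated equations is at most $2(\log N)^{-\gamma}\le L^{2-p}$ for large $N$. Hence $v(P_p)=O(Km^{2-p})$.

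By the first assertion of Lemma 3.2, the assignment decoded from any $z$ violates at most $f_p(z)$ equations. For small $c_p$, the ratio $c_pm^{p-2}$ would therefore solve (LIN$_\gamma$). □

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time ratio for (P$_p$) is thus $\Theta(m^{p-2})$ whenever $(\log n)^{1/(2p-4)}\le m\le(\log n)^B$.
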